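# A Short Proof of Identifiability for Specific and Shared Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The specific and shared causal model (SSCM) of Huang et al. describes a population made of $q$ hidden groups, each with its own linear non-Gaussian causal mechanism. Its identifiability was derived from two substantial theorems, one on nonparametric mixtures with grouped samples and one on independent component analysis. In this paper, we give a short, self-contained proof that invokes neither. The main step is to sum the residuals of one individual, which turns the mixture problem into a Vandermonde system. The proof needs only $2q-1$ observations per individual, and it covers serially dependent observations, to which the grouped-sample theorem does not apply. For time series, the number of observations must also exceed the lag order. This requirement is missing from the original statement, and we show that the statement is false whenever it is violated.

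## 1 Introduction

Causal discovery from observational data is possible only when the distribution of the data determines the causal model. For a single linear acyclic model with independent non-Gaussian noise, this is known to hold, both for i.i.d. samples [11] and for time series [8].

In applications such as brain imaging, however, the data come from many individuals who fall into unknown groups, and each individual may contribute only a short record. Huang et al. [6] introduced the SSCM for this situation. Their main theorem states that the model is identifiable from more than $2q-1$ observations per individual, if the coefficients are constant within groups and the instantaneous structures are acyclic.

Their proof combines two results. The groups are separated by a theorem of Vandermeulen and Scott [14], whose proof embeds the mixture components in a Hilbert space and shows that their tensor powers are linearly independent. The coefficients of each group are then recovered by [8], which rests on the identifiability of independent component analysis (ICA) [3], and hence on the Darmois–Skitovich theorem; see [4] for a full account of the ICA theory. Theis [13] shortened the ICA part by using the Hessian of the log-density, a device that also appears in Lin [10]. Even with this shortcut, the route still needs [14]. That theorem assumes that the observations of an individual are independent given the group, which generally fails when lagged effects are present.

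Recently, mixtures of causal time series have been studied directly. For example, Varambally et al. [15] treat linear models with equal-variance Gaussian noise, as well as general models under a condition on their likelihoods. Regime-switching models have been treated with Gaussian noise [1] and with exponential-family noise [7]. These results do not cover the SSCM, in which different groups may share Gaussian components and their noise densities may be linearly dependent.

We give a direct argument, with the following goals: (1) Replace the grouped-sample theorem by a polynomial identity. (2) Handle i.i.d. data and time series together. (3) Prove everything that is used, beyond elementary facts about densities, characteristic functions, and analytic functions. The saving comes from the hypothesis that the noise is a mixture of Gaussians (MoG), which is part of the SSCM but is not used in the original proof.

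Several ingredients are borrowed. Step 1 is the usual argument for mixtures of regressions [5, 1, 15], based on the linear independence of Gaussians [16]. The Vandermonde argument in Step 2 is the one behind the bound $2q-1$ for binomial mixtures [12], and the telescoping identity there is a form of the Beveridge–Nelson decomposition [2]. Step 3 combines the Hessian idea [10, 13] with the permutation argument of [11]. The part that is new, to our knowledge, is the use of residual sums over a sliding window in Step 2.

## 2 Specific and Shared Causal Models

Each of $n$ independent individuals belongs to group $k\in\{1,\dots,q\}$ with probability $\pi_k>0$. Given the group, the individual has coefficients $b_{ij}\sim\mathcal N(\mu_{k,ij},\sigma_{k,ij}^2)$ for $i\ne j$, with $b_{ii}=0$, and $a_{ij,p}\sim\mathcal N(\nu_{k,ij,p},\omega_{k,ij,p}^2)$. Its $m$ variables form a stationary process satisfying

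$$
X(t)=BX(t)+\sum_{p=1}^{p_l}A_pX(t-p)+E(t),\qquad
E(t)\sim\sum_{k'=1}^{q'}\pi^E_{k,k'}\,\mathcal N(\vec\mu^E_{k,k'},\Sigma^E_{k,k'}),
\tag{1}
$$

where $B=(b_{ij})$, $A_p=(a_{ij,p})$, and the covariance matrices are positive definite. The instantaneous structure has an edge $j\to i$ when $b_{ij}\neq0$. I.i.d. data correspond to $p_l=0$.

We use the standard meaning of a linear non-Gaussian model, which is also required by the result [8] invoked in [6]. Within a group, the coordinates of $E(t)$ are mutually independent and non-Gaussian, and $E(t)$ is independent of $(X(t-1),X(t-2),\dots)$. As usual, mixtures are written without repeated or zero-weight components. Two groups may differ in their coefficients, their noise distributions, or both.

Individual $s$ is observed at $l_s$ consecutive times, and we keep only the first $l=\min_s l_s$ of them. The model is *identifiable as $n\to\infty$* if the distribution of $(X(1),\dots,X(l))$ determines all parameters, up to the order of the groups and of the MoG components.

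When the instantaneous structure is acyclic, $W=I-B$ is invertible, and (1) has the *reduced form*

$$
X(t)=\sum_{p=1}^{p_l}C_pX(t-p)+U(t),\qquad C_p=W^{-1}A_p,\quad U(t)=W^{-1}E(t).
\tag{2}
$$

The residual $U(t)$ is independent of the past, and its density $f$ is again an MoG.

## 3 Model Identifiability

Theorem 1 is the identifiability theorem of [6].

**Theorem 1.** *The causal structures and all parameters of model (1) are identifiable as $n\to\infty$, provided that:*

1. *The coefficients are constant within each group, i.e., all $\sigma_{k,ij}$ and $\omega_{k,ij,p}$ are zero.*
2. *Every individual has $l_s\ge 2q-1$ observations, and $l_s>p_l$.*
3. *Every group has an acyclic instantaneous structure.*

Note that [6] states condition 2 as $l_s>2q-1$, so our bound in terms of $q$ is smaller by one. The requirement $l_s>p_l$ is vacuous for i.i.d. data. For time series it is unavoidable: Section S2 gives a counterexample for every $m$, every $q$, and every $l\le p_l$. Thus Theorem 1 contains the original statement for all values of $(m,q,p_l,l)$ at which that statement is true. Causal directions may differ across groups, and no genericity assumption is made. Section S2 also covers the extension to disjoint cycles mentioned in [6]. We outline the argument here and give the complete proof in Section S1.

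*Proof Sketch.* Two models with the same distribution give a vanishing linear combination of $2q$ group distributions, with signed weights $c_k$. For i.i.d. data, the characteristic function of $X(1)+\dots+X(j)$ then yields
$$\sum_k c_k\,\varphi_k(w)^j=0,\qquad j=0,\dots,2q-1,$$
where $\varphi_k$ is the characteristic function of one observation in group $k$. This Vandermonde system forces the two models to have the same groups with the same weights.

For time series, we first sort the groups by their matrices $C_p$, and then obtain the same kind of system from sums of residuals. Finally, the Hessian of $\log f$ reveals the rows of $W$ up to order and scale. Acyclicity fixes the order, and the unit diagonal fixes the scale. $\square$

## 4 Conclusions and Future Work

We gave an elementary proof that the SSCM is identifiable, including the time-series case, and we determined the restriction on the lag order that the theorem needs. The proof relies on the MoG form of the noise, so it does not replace the nonparametric theorems [3, 14] in their own generality. Two natural next questions are whether the same sample size suffices for time series with arbitrary non-Gaussian noise, and whether identifiability persists when the coefficients vary within groups, a case left open in [6].

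## References

[1] C. Balsells-Rodas, T. Matsui, P. A. M. Mediano, Y. Wang, and Y. Li. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325, 2026.

[2] S. Beveridge and C. R. Nelson. A new approach to decomposition of economic time series into permanent and transitory components with particular attention to measurement of the 'business cycle'. *Journal of Monetary Economics*, 7:151–174, 1981.

[3] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36:287–314, 1994.

[4] P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

[5] C. Hennig. Identifiability of models for clusterwise linear regression. *Journal of Classification*, 17:273–296, 2000.

[6] B. Huang, K. Zhang, P. Xie, M. Gong, E. Xing, and C. Glymour. Specific and shared causal relation modeling and mechanism-based clustering. In *NeurIPS*, 2019.

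[7] R. Hulsman, C. Balsells-Rodas, and S. Magliacane. Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231, 2026.

[8] A. Hyvärinen, K. Zhang, S. Shimizu, and P. O. Hoyer. Estimation of a structural vector autoregression model using non-Gaussianity. *JMLR*, 11:1709–1731, 2010.

[9] G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. In *UAI*, 2008.

[10] J. K. Lin. Factorizing multivariate function classes. In *NIPS*, 1997.

[11] S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7:2003–2030, 2006.

[12] H. Teicher. Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34:1265–1269, 1963.

[13] F. J. Theis. A new concept for separability problems in blind source separation. *Neural Computation*, 16:1827–1850, 2004.

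[14] R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47:2704–2733, 2019.

[15] S. Varambally, Y.-A. Ma, and R. Yu. Discovering mixtures of structural causal models from time series data. In *ICML*, 2024.

[16] S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39:209–214, 1968.

---

# Supplementary Material

## S1 Proof of Theorem 1

We begin with a classical lemma and include its proof.

**Lemma S1** (Linear Independence of Gaussians [16]). *Distinct Gaussian densities on $\mathbb R^m$ are linearly independent.*

*Proof.* Suppose that $\sum_r\alpha_re^{Q_r}=0$, where the $e^{Q_r}$ are finitely many distinct Gaussian densities and every $\alpha_r\ne0$. For $r\neq r'$, the polynomial $Q_r-Q_{r'}$ is nonconstant, because proportional densities are equal. Choose $v$ at which none of the top-degree parts of these differences vanishes. Along the ray $\tau v$, $\tau\to\infty$, every difference tends to $\pm\infty$, so one $e^{Q_r}$ dominates all the others. Dividing by it and taking the limit gives $\alpha_r=0$, a contradiction. $\square$

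We now prove Theorem 1.

*Proof.* Take two models that satisfy conditions 1–3 and give the same distribution to $(X(1),\dots,X(l))$. List their groups together as $k=1,\dots,2q$. Let $c_k$ be the probability of group $k$, with a minus sign if the group belongs to the second model. Let $P_k$ be the distribution of $l$ consecutive observations in group $k$, and let $f_k$ be its residual density. Then

$$\sum_{k=1}^{2q}c_kP_k=0.\tag{3}$$

**Step 1: Separating the lag matrices.** Partition the groups into classes according to $(C_1,\dots,C_{p_l})$. We claim that every class $K$ satisfies

$$\sum_{k\in K}c_kP_k=0.\tag{4}$$

If $p_l=0$, this is (3). Otherwise, stack $X(1),\dots,X(l-1)$ into a vector $Y$. It has a density $g_k$ in group $k$, since each $X(t)$ has a density given its past. Because $l>p_l$, Eq. (2) reads $X(l)=L_kY+U(l)$, where two groups have the same matrix $L_k$ exactly when they are in the same class. By (3) and continuity in $x$, for almost every $y$,

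$$\sum_k c_k\,g_k(y)\,f_k(x-L_ky)=0\qquad\text{for all }x.$$

As a function of $x$, the $k$-th term is a combination of Gaussians with means $L_ky+\mu$, where $\mu$ ranges over the component means of $f_k$. If $L_k\ne L_{k'}$, an equality $L_ky+\mu=L_{k'}y+\mu'$ holds only on a null set of $y$. Hence, for almost every $y$, different classes have no Gaussian in common. By Lemma S1, the sum over each class vanishes separately, which proves (4).

**Step 2: Separating the residual densities.** Fix a class $K$, with matrices $C_p$, and put

$$V(t)=\sum_{p=1}^{p_l}C_p\big(X(t)+X(t-1)+\dots+X(t-p+1)\big).$$

For i.i.d. data, $V=0$. Since $V(t)-V(t-1)=\sum_pC_p\big(X(t)-X(t-p)\big)$, Eq. (2) gives $U(t)=(I-\sum_pC_p)X(t)+V(t)-V(t-1)$. Summing over $t=1,\dots,j$,

$$V(0)+U(1)+\dots+U(j)\;=\;V(j)+\Big(I-\sum_pC_p\Big)\big(X(1)+\dots+X(j)\big).\tag{5}$$

The terms on the left are independent. In group $k$, the left side therefore has characteristic function $\psi_k\varphi_k^{\,j}$, where $\psi_k$ and $\varphi_k$ are the characteristic functions of $V(0)$ and $U(1)$.

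For $0\le j\le l$, the right side is a function of the window $(X(j-l+1),\dots,X(j))$, and it is the same function for all $k\in K$. By stationarity, this window has distribution $P_k$. Thus (4) gives

$$\sum_{k\in K}c_k\,\psi_k(w)\,\varphi_k(w)^j=0,\qquad j=0,\dots,l,\quad w\in\mathbb R^m.\tag{6}$$

Fix $k_0\in K$ and let $J=\{k\in K:f_k=f_{k_0}\}$. The polynomial $z\mapsto\prod_{k\in K\setminus J}(z-\varphi_k(w))$ has degree at most $2q-1\le l$. Combining the equations (6) with its coefficients removes all groups outside $J$ and leaves

$$\prod_{k\in K\setminus J}\big(\varphi_{k_0}(w)-\varphi_k(w)\big)\cdot\sum_{k\in J}c_k\psi_k(w)=0.$$

Each factor of the product is a difference of characteristic functions of distinct MoGs, so it is analytic and not identically zero. The product is therefore nonzero on a dense set, and the sum, being continuous, vanishes everywhere. At $w=0$ we obtain $\sum_{k\in J}c_k=0$. That is, the two models give the same probability to each reduced form $(C_1,\dots,C_{p_l},f)$.

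**Step 3: Recovering the causal model from its reduced form.** Let $h_i$ be the log-density of the $i$-th coordinate of $E(t)$. It is smooth because that coordinate is an MoG, and $h_i''$ is nonconstant because that coordinate is non-Gaussian. By independence, $\log f(u)=\log|\det W|+\sum_ih_i((Wu)_i)$. Hence the Hessian $H$ of $\log f$ satisfies

$$H(u)-H(v)=W^{\mathsf T}\operatorname{diag}\Big(h_i''((Wu)_i)-h_i''((Wv)_i)\Big)\,W.$$

This matrix has rank one exactly when a single entry of the diagonal factor, say the $i$-th, is nonzero. Its row space is then spanned by the $i$-th row of $W$. Every $i$ occurs, since $Wu$ and $Wv$ can be chosen freely and $h_i''$ is nonconstant. So $f$ determines the rows of $W$ up to order and scale.

Suppose that $W'=I-B'$ belongs to a group with the same $f$. Then row $i$ of $W'$ is $\lambda_i$ times row $\rho(i)$ of $W$, for some permutation $\rho$ and scalars $\lambda_i$. In particular,

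$$1=W'_{ii}=\lambda_iW_{\rho(i),i}.\tag{7}$$

If $\rho(i)\ne i$, this shows that $i\to\rho(i)$ is an edge of $B$. A nontrivial cycle of $\rho$ would thus be a directed cycle, contrary to condition 3. Hence $\rho$ is the identity, and (7) gives $\lambda_i=1$, so $W'=W$.

The reduced form therefore determines $B=I-W$, $A_p=WC_p$, and the distribution of $E(t)=WU(t)$, whose MoG parameters are unique by Lemma S1. By Step 2, the two models have the same groups with the same probabilities. $\square$

## S2 Remarks on the Conditions

Neither remark is used in the proof of Theorem 1.

**The record must be longer than the lag order.** Let $1\le l\le p_l$. In one group, take $B=0$, $A_{p_l}=aI$ with $a=\pm\frac12$, and all other $A_p=0$. Let the noise coordinates be independent with distribution $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$. The stationary solution is

$$X(t)=\sum_{j\ge0}a^jE(t-jp_l).$$

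The vectors $X(1),\dots,X(l)$ involve disjoint sets of noise terms, so they are independent. Since the noise is symmetric, the distribution of each does not depend on the sign of $a$. Add $q-1$ fixed groups with other noise distributions. The two signs of $a$ then give different models that satisfy conditions 1 and 3 and have the same observed distribution. For instance, $q=1$ and $l=p_l=2$ meet the bound $l_s>2q-1$ of [6], yet the model is not identifiable.

**Disjoint cycles.** As noted in [6], following [9], condition 3 can be replaced by requiring that the directed cycles in each group are vertex-disjoint and that $B^j\to0$ as $j\to\infty$. The matrix $W$ is still invertible, so only the argument after (7) changes.

Under these assumptions, each cycle is a strongly connected component, and the eigenvalues of its block are roots of the product of its coefficients. This product therefore has modulus less than one. If $\rho(i)\neq i$, Eq. (7) gives $b'_{i,\rho(i)}=-\lambda_i=1/b_{\rho(i),i}$. A nontrivial cycle of $\rho$ would thus give a cycle of $B$ and a cycle of $B'$ with reciprocal products, which is impossible. Hence $W'=W$ as before.
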